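\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Nonergodic convergence rates of primal-dual splitting schemes
under variable stepsizes, relaxation, and metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many primal-dual algorithms are instances of the relaxed proximal point algorithm or of
relaxed forward-backward splitting. Davis bounded the primal-dual gap of their averaged
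iterates under variable stepsizes, relaxation, and metrics, but his $o(1/\sqrt{k+1})$ rate
for the last iterate requires a fixed stepsize and a fixed metric.

We prove last-iterate bounds for both methods under the hypotheses of the ergodic theorem.
The stepsizes and relaxation parameters may oscillate arbitrarily, and their variation does
not enter the bounds. For parameters in the usual compact ranges, the rate $o(1/\sqrt{k+1})$
follows in every finite dimensional space, and in Hilbert spaces when the metrics have finite
variation. Some such condition is necessary: in infinite dimensions, the last iterate of the
Chambolle-Pock method with bounded, monotone, diagonal preconditioners can converge
arbitrarily slowly on a bilinear problem.
\end{abstract}

\section{Introduction}
Primal-dual splitting methods solve a convex program by applying an operator splitting
algorithm to its optimality system. A guiding example is
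\begin{equation}\label{eq:model}
\operatorname*{minimize}_{p}\ f_0(p)+g_0(p)+h(Mp),
\end{equation}
where $f_0,g_0,h$ are closed, proper, and convex, $g_0$ is smooth, and $M$ is a bounded linear
map. The proximal method of multipliers \cite{Roc} and the methods of \cite{CP,Con,Vu} all
arise from the proximal point algorithm (PPA) or from forward-backward splitting (FBS) in a
suitable metric. Implementations commonly change the stepsizes and the metric during the run,
use over-relaxation, and return the last iterate, which keeps the sparsity or low rank
created by the proximal maps. This paper gives convergence rates for that combination.

\subsection{Goals, challenges, and approaches}
Our starting point is the work of Davis \cite{Dav}. His ergodic theorem
\cite[Theorem 3.2]{Dav} lets the stepsizes $\gamma_k$, the relaxation parameters $\lambda_k$,
and the metrics $U_k$ of PPA and FBS vary. His nonergodic theorem \cite[Theorem 4.2]{Dav}
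gives the rate $o(1/\sqrt{k+1})$ when $\gamma_k$ and $U_k$ are constant. The exponent $1/2$
cannot be improved \cite{DY,GY}, so our goal is to remove this restriction.

Convergence under variable parameters is classical \cite{EB,CV}. The usual proof of a
last-iterate \emph{rate} shows that a square summable residual is nonincreasing. This works
for unrelaxed PPA with variable stepsizes \cite{BL} and for relaxed iterations of a single
averaged operator \cite{CY,DY}. For stationary unrelaxed PPA the exact worst case is known
\cite{GY}. Liang, Fadili, and Peyr\'e \cite{LFP} treat a varying operator as a fixed one plus
errors $\varepsilon_k$, and their pointwise bound requires
$\sum_k(k+1)\|\varepsilon_k\|<\infty$. The pointwise variable metric bounds of \cite{GMA}
concern the best iterate. Recently, Santamaria \cite{San} obtained a last-iterate rate for an
extended Douglas-Rachford method with fixed stepsizes and variable relaxation by bounding
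later residuals in terms of earlier ones, which is also our overall strategy.

If $U_k/\gamma_k$ has finite variation, or if $U_k$ has finite variation and
$\lambda_k\equiv1$, one can still perturb the monotonicity argument. We claim no novelty for
those cases; the rate for the unrelaxed variable metric Chambolle-Pock method in finite
dimensions is mentioned in \cite[Problem P056]{LZLW}. The difficulty is to combine relaxation
with stepsizes that never settle. A single change of stepsize can then increase the residual
by a constant factor (Remark~\ref{rem:sharp}), and there may be a change at every iteration.
We are not aware of an earlier last-iterate rate for monotone inclusions in this regime, even
for PPA with a fixed metric, $\lambda_k\equiv 1.9$, and arbitrary $\gamma_k\in[1,2]$.

Our contributions and techniques are the following.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
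\item We show that the increases of the residual do not accumulate
(Section~\ref{sec:res}). Instead of comparing consecutive iterates, we apply monotonicity to
exponentially weighted averages of the whole trajectory, with weights adapted to the
stepsizes. The results hold for general maximal monotone and cocoercive operators.
\item We deduce nonergodic gap bounds for PPA and FBS for all parameter sequences admitted by
\cite[Theorem 3.2]{Dav} (Theorem~\ref{thm:main}).
\item Our constants are exponential in the variation of the metrics, and hence at most
exponential in the dimension. We show that both dependences are necessary, and that the
hypotheses of the ergodic theorem imply no nonergodic rate in infinite dimensions
(Theorem~\ref{thm:lower}).
\item We specialize the results to algorithms for \eqref{eq:model} (Section~\ref{sec:app}).
\end{enumerate}

\subsection{Definitions, notation and some facts}
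Throughout, $H$ is a real Hilbert space; see \cite{BC} for background. A \emph{metric} is a
bounded, self-adjoint, strongly monotone linear map $U$. We write $\|x\|_U^2=\ip{Ux,x}$, and
$\preceq$ denotes the Loewner order. If $A$ is maximal monotone, then the resolvent
$J=J_{\gamma U^{-1}A}=(I+\gamma U^{-1}A)^{-1}$ and the map $I-J$ are nonexpansive in
$\|\cdot\|_U$. A map $B$ is $\beta$-cocoercive if
$\ip{Bz-Bz',z-z'}\ge\beta\|Bz-Bz'\|^2$ for all $z,z'$. If $U\succeq\rho I$, this implies
\begin{equation}\label{eq:coco}
\ip{Bz-Bz',z-z'}\ge\beta\rho\|Bz-Bz'\|_{U^{-1}}^2,\qquad
\|Bz-Bz'\|_{U^{-1}}\le\frac{\|z-z'\|_U}{\beta\rho}.
\end{equation}
The Thompson distance $\nu(U,U')$ is the least $\nu\ge0$ such that
$e^{-\nu}U\preceq U'\preceq e^\nu U$. Replacing $U$ by $U'$ changes the norms $\|\cdot\|_U$
and $\|\cdot\|_{U^{-1}}$ by a factor of at most $e^{\nu/2}$.

\subsection{Variable metrics}
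We use the same hypothesis as \cite[Assumption 3]{Dav}.

\begin{assump}\label{as:metric}
There are $\mu\ge\rho>0$ and a summable sequence $\eta_k\ge0$ such that
$\rho I\preceq U_k\preceq\mu I$ and $U_{k+1}\preceq(1+\eta_k)U_k$ for all $k\ge0$.
\end{assump}

We set $\eta_{\rm s}=\sum_k\eta_k$, $\eta_{\rm p}=\prod_k(1+\eta_k)$,
$\nu_k=\nu(U_k,U_{k+1})$, and $V_{j,k}=\sum_{j\le i<k}\nu_i$.

\begin{proposition}[Metric variation]\label{prop:var}
Suppose that Assumption~\ref{as:metric} holds.
\begin{enumerate}
\item If $\dim H=d<\infty$, then $V_{0,\infty}\le(d+1)\eta_{\rm s}+d\log(\mu/\rho)$.
\item If the $U_k$ span a finite dimensional space of operators, then $V_{0,\infty}<\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part 1: Let $e^{l_1},\dots,e^{l_d}$ be the eigenvalues of $U_k^{-1}U_{k+1}$. Since
$l_i\le\eta_k$,
\[
\nu_k=\max_i|l_i|\le\eta_k+\sum_i(\eta_k-l_i)=(d+1)\eta_k+\log\det U_k-\log\det U_{k+1}.
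\]
Now sum over $k$.

Part 2: Choose finitely many vectors $e_i$ such that $P\mapsto\sum_i|\ip{Pe_i,e_i}|$ is a norm
on the span. On the positive semidefinite maps $P_k=(1+\eta_k)U_k-U_{k+1}$, this norm agrees
with a linear functional. Telescoping gives $\sum_k\|P_k\|<\infty$, and
$\rho\nu_k\le\|U_{k+1}-U_k\|\le\|P_k\|+\mu\eta_k$.
\end{proof}

\section{The splitting scheme}
This section states the problem and the algorithm, and reduces gap bounds to residual bounds.

\subsection{Problem and algorithm}
\begin{problem}\label{prob}
Given a maximal monotone $A:H\to2^H$ and a $\beta$-cocoercive $B:H\to H$, find $z^*$ with
$0\in Az^*+Bz^*$. In the \emph{primal-dual case}, $A=\partial f+S$ and $B=\nabla g$, where $f$
and $g$ are closed, proper, and convex, and $S=-S^*$ is a bounded linear map.
\end{problem}

We assume that a solution $z^*$ exists, and we fix one. In the primal-dual case we measure
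progress by the pre-primal-dual gap of \cite{Dav}, denoted there by
$\cG^{\rm pre}(x',x',x';x)$:
\[
\cG(x';x)=f(x')+g(x')-\ip{Sx',x}-f(x)-g(x).
\]
Given $z^0\in H$, the algorithm is
\begin{equation}\label{eq:alg}
x^k=J_{\gamma_kU_k^{-1}A}\big(z^k-\gamma_kU_k^{-1}Bz^k\big),\qquad
z^{k+1}=z^k+\lambda_k(x^k-z^k).
\end{equation}

\begin{assump}\label{as:par}
One of the following holds.
\begin{enumerate}
\item \textbf{PPA:} $B=0$, $\beta=\infty$, and for all $k$, $\gamma_k>0$ and
$0<\lambda_k\le2$.
\item \textbf{FBS:} $\beta<\infty$, and there is $\delta\in(0,1/2]$ such that for all $k$,
$0<\gamma_k\le2\beta\rho$ and $0<\lambda_k\le2-\gamma_k/(2\beta\rho)-\delta$.
\end{enumerate}
\end{assump}

These ranges contain those of \cite[Algorithms 2 and 3]{Dav}. Assumptions~\ref{as:metric}
and~\ref{as:par} are in force from now on. We use the notation
\begin{gather*}
v^k=\frac{z^k-x^k}{\gamma_k},\qquad u^k=U_kv^k,\qquad b^k=Bz^k,\qquad a^k=u^k-b^k\in Ax^k,\\
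r_k=\|v^k\|_{U_k},\qquad h_k=\gamma_k\lambda_k,\qquad
\tau_k=\gamma_k^2\lambda_k\Big(2-\lambda_k-\frac{\gamma_k}{2\beta\rho}\Big),\qquad
R=\sqrt{\eta_{\rm p}}\,\|z^0-z^*\|_{U_0}.
\end{gather*}
Thus $z^{k+1}=z^k-h_kv^k$. We call $r_k$ the \emph{residual}.

\subsection{The fundamental inequalities}
The next two results are variants of standard facts; compare \cite{CV,Dav}.

\begin{proposition}[Summability and gap bound]\label{prop:fund}
We have $\sum_i\tau_ir_i^2\le R^2$. In the primal-dual case,
$\cG(x^k;x)\le r_k(R+\|z^*-x\|_{U_k})$ for all $k\ge0$ and $x\in H$.
\end{proposition}
\begin{proof}
Let $e=b^k-Bz^*$. By the monotonicity of $A$ and \eqref{eq:coco},
\[
\ip{u^k,x^k-z^*}\ge\ip{e,z^k-z^*}-\gamma_k\ip{e,v^k}\ge-\frac{\gamma_k^2r_k^2}{4\beta\rho}.
\]
Expanding the square gives $\|z^{k+1}-z^*\|_{U_k}^2\le\|z^k-z^*\|_{U_k}^2-\tau_kr_k^2$.
Divide by $\prod_{i<k}(1+\eta_i)$, use $U_{k+1}\preceq(1+\eta_k)U_k$, and telescope. This
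yields $\sum_i\tau_ir_i^2\le R^2$ and $\|z^k-z^*\|_{U_k}\le R$.

In the primal-dual case, $a^k-Sx^k\in\partial f(x^k)$. Convexity and the descent lemma give
$g(x^k)-g(x)\le\ip{b^k,x^k-x}+\|x^k-z^k\|^2/(2\beta)$. Hence
\[
\cG(x^k;x)\le\ip{u^k,z^k-x}-\gamma_k\Big(1-\frac{\gamma_k}{2\beta\rho}\Big)r_k^2
\le r_k\|z^k-x\|_{U_k}.\qedhere
\]
\end{proof}

Let $r(z;\gamma,U)=\gamma^{-1}\|z-J_{\gamma U^{-1}A}(z-\gamma U^{-1}Bz)\|_U$, so that
$r_k=r(z^k;\gamma_k,U_k)$.

\begin{lemma}[One-step comparison]\label{lem:comp}
If $U,U'\succeq\rho I$, $\gamma>0$, and $0<\gamma'\le2\beta\rho$, then
\[
r(z';\gamma',U')\le\Big(2+\frac{\gamma}{\gamma'}\Big)e^{\nu(U,U')/2}\,r(z;\gamma,U)
+\frac5{\gamma'}\|z'-z\|_{U'}.
\]
\end{lemma}
\begin{proof}
Define $x,a,b$ and $x',a',b'$ from the two triples as above, and let $W=(U')^{-1}$. The map
$I-J_{\gamma'WA}$ sends $x+\gamma'Wa$ to $\gamma'Wa$, and $z'-\gamma'Wb'$ to $\gamma'Wa'$.
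Thus $\|a'-a\|_W\le\|a+b'\|_W+\|z'-x\|_{U'}/\gamma'$, and
\[
\|a'+b'\|_W\le2\|a+b\|_W+2\|b'-b\|_W+\big(\|z'-z\|_{U'}+\|z-x\|_{U'}\big)/\gamma'.
\]
Finally, $\|b'-b\|_W\le2\|z'-z\|_{U'}/\gamma'$ by \eqref{eq:coco}.
\end{proof}

\section{Residual bounds}\label{sec:res}
Iterating Lemma~\ref{lem:comp} bounds $r_k/r_j$ by a quantity that is exponential in $k-j$. In
this section we prove bounds that do not depend on $k-j$. For $j\le k$, let
\[
\Lambda_{j,k}=\max_{j\le i<k}\gamma_i|1-\lambda_i|\quad(\text{with }\Lambda_{k,k}=0),\qquad
\Gamma_{j,k}=\max_{j\le i\le k}\gamma_i.
\]

We use the following form of the transportation formula of \cite{BSS}, which was applied to
ergodic rates in \cite{MS}. Let $(X,\Phi)$ be a random point, with finitely many values, of a
monotone subset of $H\times H$. Let $(\bar x,\bar\phi)$ be its mean, and let $(x,\phi)$ be any
point of the subset. Put $\varepsilon=\mathbb E\ip{\Phi-\bar\phi,X-\bar x}$ and
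$\pi=\ip{\phi-\bar\phi,x-\bar x}$. Then
\begin{equation}\label{eq:transport}
\varepsilon\ge0\qquad\text{and}\qquad\pi+\varepsilon\ge0.
\end{equation}
Indeed, $2\varepsilon=\mathbb E\ip{\Phi-\Phi',X-X'}$ for an independent copy $(X',\Phi')$, and
$\pi+\varepsilon=\mathbb E\ip{\phi-\Phi,x-X}$.

\subsection{The proximal point algorithm}
\begin{proposition}[Residual bound for PPA]\label{prop:ppa}
In PPA, for all $j\le k$,
\[
r_k\le(2+\sqrt2)\Big(1+\frac{2\Lambda_{j,k}}{\gamma_k}\Big)e^{2V_{j,k}}\,r_j.
\]
\end{proposition}
\begin{proof}
Let $j<k$ and $L>\Lambda_{j,k}$. Since $r_k$ does not depend on $\lambda_k$, we may take
$\lambda_k=1$. For $j<i\le k$, let $\theta_i=h_i/(L+\gamma_i)\in(0,1)$.

Let $P_{j+1}$ be the point mass at $(x^j,u^j)$. Obtain $P_{i+1}$ from $P_i$ by scaling it by
$1-\theta_i$ and adding mass $\theta_i$ at $(x^i,u^i)$. These are probability measures on the
graph of $A$. Let $(\bar x^i,\bar u^i)$ be the mean of $P_i$, and let $\varepsilon_i,\pi_i$ be
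the quantities in \eqref{eq:transport} for $P_i$ and the point $(x^i,u^i)$. Put
$y^i=(\bar x^i-z^i)/L$. The choice of $\theta_i$ and the covariance formula for a mixture give
\begin{equation}\label{eq:rec}
y^{i+1}=(1-\theta_i)y^i+\theta_iv^i,\qquad
\varepsilon_{i+1}=(1-\theta_i)\varepsilon_i+\theta_i(1-\theta_i)\pi_i.
\end{equation}
Define
\[
\sigma^i=\bar u^i-U_iy^i,\qquad s_i=\|\sigma^i\|_{U_i^{-1}},\qquad
E_i=\Big(\|y^i\|_{U_i}^2+\frac{\varepsilon_i}L+\frac{s_i^2}4\Big)^{1/2}.
\]
Let $s_i^+$ and $E_i^+$ be defined like $s_{i+1}$ and $E_{i+1}$, but with $U_i$ in place of
$U_{i+1}$ everywhere. Then $s_i^+=(1-\theta_i)s_i$ for $i>j$. We track $E_i+s_i$.

\emph{Step 1: one iteration.} Fix $j<i\le k$ and drop the index. Let $d=v-y$, let
$\hat y=(y^i+y^{i+1})/2$, and let $\kappa=(\gamma-h/2)/(L+\gamma)\in[0,1-\theta/2]$. Then
\[
u-\bar u=Ud-\sigma,\qquad x-\bar x=-\gamma v-Ly=-(L+\gamma)(\hat y+\kappa d).
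\]
The inner product of these two vectors is $\pi$. Therefore
\begin{align*}
\|y^{i+1}\|_U^2-\|y^i\|_U^2=2\theta\ip{Ud,\hat y}
&=-\frac{2\theta\pi}{L+\gamma}+2\theta\ip{\sigma,\hat y}
+2\theta\kappa\big(\ip{\sigma,d}-\|d\|_U^2\big)\\
&\le-\frac{2\theta\pi}{L+\gamma}+(s-s^+)(E+E^+)+\frac{s^2-(s^+)^2}4,
\end{align*}
where we used $\ip{\sigma,d}-\|d\|_U^2\le s^2/4$ and $2\theta\kappa\le\theta(2-\theta)$. Next,
\eqref{eq:rec} gives
\[
\frac{\varepsilon_{i+1}-\varepsilon_i}L-\frac{2\theta\pi}{L+\gamma}
=-\frac\theta L\Big(\varepsilon+\frac{L-\gamma+h}{L+\gamma}\,\pi\Big)\le0.
\]
The inequality follows from \eqref{eq:transport}, because the coefficient of $\pi$ in the
parentheses lies in $[0,1]$. Adding the last two displays gives
$(E^+)^2-E^2\le(s-s^+)(E+E^+)$. Hence $E_i^++s_i^+\le E_i+s_i$.

\emph{Step 2: a change of metric.} Let $j\le i<k$ and $\xi=e^{\nu_i/2}-e^{-\nu_i/2}$. The
spectral theorem for $U_i^{-1/2}U_{i+1}U_i^{-1/2}$ shows that
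$\|(U_i-U_{i+1})y\|_{U_{i+1}^{-1}}\le\xi\|y\|_{U_i}$ for all $y$. Consequently,
\[
s_{i+1}\le e^{\nu_i/2}s_i^++\xi E_i^+,\qquad E_{i+1}\le(e^{\nu_i/2}+\xi/2)E_i^+.
\]
By convexity of the exponential, $e^{\nu_i/2}+3\xi/2\le e^{2\nu_i}$. Thus
$E_{i+1}+s_{i+1}\le e^{2\nu_i}(E_i^++s_i^+)$.

\emph{Step 3: the endpoints.} We have $\varepsilon_{j+1}=0$ and $y^{j+1}=tv^j$, where
$t=(h_j-\gamma_j)/L\in[-1,1]$. So $s_j^+\le2r_j$ and $E_j^+\le\sqrt2\,r_j$. By Steps 1 and 2,
both $\|y^k\|_{U_k}$ and $\|y^{k+1}\|_{U_k}$ are at most $(2+\sqrt2)e^{2V_{j,k}}r_j$. By
\eqref{eq:rec}, $r_k$ is at most $2/\theta_k-1=1+2L/\gamma_k$ times this number. Let
$L\downarrow\Lambda_{j,k}$.
\end{proof}

\subsection{Exponential averages}
In FBS, the operators $A$ and $B$ are evaluated at different points, so the preceding
construction assigns them different weights. We will cancel the resulting error to first order
by averaging over both the past and the future. This is easiest in continuous time.

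A \emph{step function} is a piecewise constant map on $\R$ with finitely many pieces, and
$\|\cdot\|_p$ is the $L^p(\R)$ norm. Fix $L\ge6$. For a step function $\phi:\R\to H$ and
$\alpha\in\{L,-L\}$, let
\[
\phi_\alpha(t)=\int_0^\infty e^{-s}\phi(t-\alpha s)\,ds,\qquad
\tilde\phi=\tfrac12(\phi_L+\phi_{-L}),\qquad
D\phi=(\tilde\phi',L\tilde\phi'')\in H\times H.
\]
The function $\phi_\alpha$ is the unique bounded solution of
$\phi_\alpha+\alpha\phi_\alpha'=\phi$. It follows that
\begin{equation}\label{eq:filter}
\phi_\alpha=\tilde\phi-\alpha\tilde\phi',\qquad
\|D\phi\|^2=\tfrac12\big(\|\phi_L'\|^2+\|\phi_{-L}'\|^2\big).
\end{equation}
The first identity with $\alpha=L$ shows that $\tilde\phi$ is an exponential average of
$\phi_L$. Hence
\begin{equation}\label{eq:sup}
\|\tilde\phi\|_\infty\le\|\phi_L\|_\infty,\qquad\|\phi_{-L}\|_\infty\le3\|\phi_L\|_\infty.
\end{equation}

Now fix a piecewise continuous $c:\R\to[-2,2]$ with compact support. For a given $\alpha$, the
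\emph{adapted average} $\bar\phi$ is the unique bounded solution of
\[
\bar\phi+(\alpha+c)\bar\phi'=\phi.
\]
The functions $\phi_\alpha'$, $\bar\phi'$, and $\phi_\alpha-\bar\phi$ decay exponentially at
$\pm\infty$, so the integrals below converge.

\begin{lemma}[Averaged monotonicity]\label{lem:avg}
Let $\phi,x$ be step functions such that $\ip{\phi(s)-\phi(t),x(s)-x(t)}\ge0$ for all $s,t$.
Then $\int_\R\ip{\bar\phi',\bar x'}\ge0$. If $\alpha=L$, then also
$\int_{-\infty}^t\ip{\bar\phi',\bar x'}\ge0$ for every $t$.
\end{lemma}
\begin{proof}
By time reversal, it suffices to treat $\alpha=L$. Put $\ell=L+c$ and $\ell_0=L-2$, so that
$\ell_0\le\ell\le2\ell_0$. The pair $(\bar x(t),\bar\phi(t))$ is the mean of $(x(s),\phi(s))$
under the probability density $\ell(s)^{-1}\exp(-\int_s^t\ell^{-1})$ on $s<t$. Let
$\varepsilon(t)$ and $\pi(t)$ be the quantities in \eqref{eq:transport} for this distribution
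and the point $(x(t),\phi(t))$. Then $\pi=\ell^2\ip{\bar\phi',\bar x'}$. Differentiating
$\varepsilon=\overline{\ip{\phi,x}}-\ip{\bar\phi,\bar x}$ gives
$\ell\varepsilon'=\pi-\varepsilon$. Therefore
\[
\ip{\bar\phi',\bar x'}-\frac{\varepsilon'}{2\ell_0}
=\frac1\ell\Big[\Big(\frac1\ell-\frac1{2\ell_0}\Big)(\pi+\varepsilon)
+\Big(\frac1{\ell_0}-\frac1\ell\Big)\varepsilon\Big]\ge0.
\]
Integrate, using that $\varepsilon\ge0$ and that $\varepsilon$ vanishes near $-\infty$.
\end{proof}

The next lemma restates this inequality in terms of averages that do not depend on $c$.

\begin{lemma}[Expansion of the adapted average]\label{lem:exp}
Let $v$ be a step function with compact support, let $z$ be a primitive of $-v$, and suppose
that $x=z-cv$ is a step function. Let $\kappa\ge0$, and let $\phi$ be a step function with
\[
\ip{\phi(s)-\phi(t),x(s)-x(t)}\ge\kappa\|\phi(s)-\phi(t)\|^2\qquad\text{for all }s,t.
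\]
Put $P=\|cD\phi\|_2$ and $Q=\|cDv\|_2$. Then
\begin{equation}\label{eq:whole}
\frac12\sum_{\alpha=\pm L}\int_\R\ip{\phi_\alpha',v_\alpha}+\int_\R c\ip{D\phi,Dv}
+\kappa\Big(1-\frac4L\Big)\|D\phi\|_2^2\le\frac{15}LPQ,
\end{equation}
and for every $t$,
\begin{equation}\label{eq:half}
\int_{-\infty}^t\ip{\phi_L',v_L}\le6PQ+3L^{1/2}Q\|\tilde\phi'\|_\infty
+3L^{-1/2}P\|\tilde v\|_\infty.
\end{equation}
\end{lemma}
\begin{proof}
Fix $\alpha$. The function $z$ is bounded and satisfies $z+(\alpha+c)z'=x-\alpha v$. Hence
$z=\bar x-\alpha\bar v$, and $-\bar x'=v-\alpha\bar v'$. Put
$F=\ip{\bar\phi',v-\alpha\bar v'}$. Lemma~\ref{lem:avg}, applied to $\phi$ and $x-\kappa\phi$,
gives
\begin{equation}\label{eq:F}
\int_\R F\le-\kappa\|\bar\phi'\|_2^2,\qquad\text{and}\qquad
\int_{-\infty}^tF\le0\quad\text{if }\alpha=L.
\end{equation}

Let $\xi=\phi_\alpha-\bar\phi$ and $\zeta=v_\alpha-\bar v$. They satisfy
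\[
\xi+\alpha\xi'=c\bar\phi'=c(\phi_\alpha'-\xi'),\qquad
\zeta+\alpha\zeta'=c\bar v'=c(v_\alpha'-\zeta').
\]
Thus $\|\xi\|_2^2+L^2\|\xi'\|_2^2=\|c\bar\phi'\|_2^2$. It follows that
$\|c\bar\phi'\|_2\le\sqrt2P+(2/L)\|c\bar\phi'\|_2$, so $\|c\bar\phi'\|_2\le3P$. The same
argument applies to $\zeta$. Since $\|\xi\|_\infty^2\le2\|\xi\|_2\|\xi'\|_2$, we obtain
\begin{equation}\label{eq:xi}
L\|\xi'\|_2,\ \sqrt L\|\xi\|_\infty\le3P,\qquad
L\|\zeta'\|_2,\ \sqrt L\|\zeta\|_\infty\le3Q,\qquad
\|\phi_\alpha'\|_2\le\Big(1+\frac2L\Big)\|\bar\phi'\|_2.
\end{equation}

We now expand $F=\ip{\phi_\alpha'-\xi',v_\alpha+\alpha\zeta'}$. By \eqref{eq:filter}, the two
cross terms are
\[
-\ip{\xi',v_\alpha}=\ip{\xi+\alpha\xi',\tilde v'}-\ip{\xi,\tilde v}',\qquad
\alpha\ip{\phi_\alpha',\zeta'}=\alpha\ip{\tilde\phi',\zeta}'
-\alpha\ip{\tilde\phi'',\zeta+\alpha\zeta'}.
\]
Substituting the equations for $\xi$ and $\zeta$, and using \eqref{eq:filter} again, gives
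\begin{equation}\label{eq:identity}
F=\ip{\phi_\alpha',v_\alpha}+c\ip{D\phi,Dv}-2\alpha c\ip{\tilde\phi'',\tilde v'}
+\big(\alpha\ip{\tilde\phi',\zeta}-\ip{\xi,\tilde v}\big)'+F_1,
\end{equation}
where $F_1=-c\ip{\xi',\tilde v'}+\alpha c\ip{\tilde\phi'',\zeta'}-\alpha\ip{\xi',\zeta'}$. By
\eqref{eq:xi}, $\|F_1\|_1\le(3+3+9)PQ/L$.

Integrate \eqref{eq:identity} over $\R$ and average over $\alpha=\pm L$. The third term is odd
in $\alpha$ and cancels, and the fourth integrates to zero. Together with \eqref{eq:F} and the
last bound in \eqref{eq:xi}, this proves \eqref{eq:whole}. For \eqref{eq:half}, take
$\alpha=L$ and integrate over $(-\infty,t]$. The second, third, and fifth terms contribute at
most $(1+2+15/L)PQ\le6PQ$ in absolute value, and \eqref{eq:xi} bounds the fourth.
\end{proof}

\subsection{Forward-backward splitting}
We first treat stretches on which the metric changes little, measuring all residuals with one
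reference stepsize.

\begin{lemma}[Small metric variation]\label{lem:small}
In FBS, there are $V_*>0$ and $K_*\ge1$, depending only on $\delta$, with the following
property. Let $j\le k$, let $\Gamma_{j,k}\le\Gamma\le2\beta\rho$, and put
$\hat r_i=r(z^i;\Gamma,U_i)$. If $V_{j,k}\le V_*$, then $\hat r_k\le K_*\hat r_j$.
\end{lemma}
\begin{proof}
Shift the indices so that $j=0$, and assume $V:=V_{0,k}\le1$. In this proof, $C$ and the
constants in $O(\cdot)$ are absolute. In particular, they do not depend on $L$, which we
choose in Step 5.

\emph{Step 1: normalization.} For $i\ge k$, redefine
$(U_i,\gamma_i,\lambda_i)=(U_k,\Gamma,1/2)$. This preserves both assumptions and changes
neither $z^0,\dots,z^k$ nor $\hat r_k$. Now $\hat r_i=r_i$ for $i\ge k$, and $\hat r_i\to0$ by
Proposition~\ref{prop:fund}.

Equip $H$ with the inner product $\ip{U_0\cdot,\cdot}$, and replace $(A,B,U_i,\gamma_i)$ by
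$(\Gamma U_0^{-1}A,\Gamma U_0^{-1}B,U_0^{-1}U_i,\gamma_i/\Gamma)$. The iterates are unchanged,
and all residuals are multiplied by $\Gamma$. So we may assume that $U_0=I$, $\Gamma=1$,
$\sum_i\|U_{i+1}-U_i\|\le CV$, and that $B$ is $\kappa$-cocoercive, where
\begin{equation}\label{eq:margin}
\kappa\ge\frac12,\qquad1-\frac{\lambda_i}2\ge\frac{\gamma_i}{4\kappa}+\frac\delta2.
\end{equation}
Fix $n>k$ and put $\epsilon=\hat r_0+\hat r_n$.

\emph{Step 2: interpolation.} For $i\in\{0,n\}$, let
$\hat x^i=J_{U_i^{-1}A}(z^i-U_i^{-1}b^i)$ and $\hat a^i=U_i(z^i-\hat x^i)-b^i\in A\hat x^i$.
Let $t_0=0$ and $t_{i+1}=t_i+h_i$. Let $z(t)$ be the piecewise affine path that takes the
values $\hat x^0,z^0,\dots,z^n,\hat x^n$ at the times $-1,t_0,\dots,t_n,t_n+1$, and is constant
outside $[-1,t_n+1]$. Put $v=-z'$, so that $v=v^i$ on $[t_i,t_{i+1})$ for $0\le i<n$. Define
further functions of $t$ by the following table.
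\[
\begin{array}{lcccccc}
\toprule
\text{interval}&a&b&U&\gamma&c_A&c_B\\
\midrule
(-\infty,-1)&\hat a^0&B\hat x^0&U_0&0&0&0\\
{[-1,0)}&\hat a^0&B\hat x^0&U_0&1&-1-t&-1-t\\
{[t_i,t_{i+1}),\ 0\le i<n}&a^i&b^i&U_i&\gamma_i&\gamma_i+t_i-t&t_i-t\\
{[t_n,t_n+1)}&\hat a^n&B\hat x^n&U_n&1&t_n+1-t&t_n+1-t\\
{[t_n+1,\infty)}&\hat a^n&B\hat x^n&U_n&0&0&0\\
\bottomrule
\end{array}
\]
Then $|c_A|\le\gamma\le1$ and $|c_B|\le2\gamma$. The functions $z-c_Av$ and $z-c_Bv$ are step
functions, and
\[
a\in A(z-c_Av),\qquad b=B(z-c_Bv)\qquad\text{on }\R.
\]
So Lemma~\ref{lem:exp} applies to $(\phi,c)=(a,c_A)$ with constant $0$, and to $(b,c_B)$ with
constant $\kappa$. Set $u=a+b$ and
\[
Y=\|v_L\|_\infty,\qquad\cE=\int_\R\big(\gamma\|Dv\|^2+\kappa\|Db\|^2\big),\qquad
Z=\epsilon^2+\epsilon Y+(V+L^{-2})Y^2.
\]
All three numbers are finite. Our aim is to bound $Y$ by a multiple of $\epsilon$.

\emph{Step 3: metric and boundary errors.} The step function $\chi=u-Uv$ vanishes on
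$[0,t_n)$. Since $B$ is $2$-Lipschitz, $\|\chi\|\le C\epsilon$ on the four remaining
intervals. Let $\sigma=u_\alpha-Uv_\alpha$, and let $\sigma'$ be its derivative between the
breakpoints. There, $\alpha(\sigma-\chi)'=-(\sigma-\chi)$. By \eqref{eq:sup}, the jumps of
$\sigma-\chi$ have total size at most $C(\epsilon+VY)$. Being bounded, $\sigma-\chi$ is a sum
of one-sided decaying exponentials of rate $1/L$, one for each jump. Hence
\[
\|\sigma\|_\infty+\|\sigma'\|_1+\|\sigma'\|_2\le C(\epsilon+VY).
\]
Because $u_\alpha'=Uv_\alpha'+\sigma'$ almost everywhere, it follows that
\begin{equation}\label{eq:err}
\int_{-\infty}^t\ip{u_\alpha',v_\alpha}=\tfrac12\|v_\alpha(t)\|_{U(t)}^2+O(Z),\qquad
\|Du-UDv\|_2^2\le CZ,\qquad\|u_\alpha\|_\infty\le C(Y+\epsilon).
\end{equation}
In particular, $P,Q\le C\sqrt{\cE+Z}$ in both applications of Lemma~\ref{lem:exp}.

\emph{Step 4: the bound on $\cE$.} Add the two instances of \eqref{eq:whole}. Using
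\eqref{eq:err}, $v_\alpha(\infty)=0$, and $\|U-I\|\le CV$, we get
\begin{equation}\label{eq:upper}
\int_\R\Big(c_A\|Dv\|^2-(c_A-c_B)\ip{Db,Dv}+\kappa\|Db\|^2\Big)
\le C(V+L^{-1})\cE+C\sqrt{Z\cE}+CZ.
\end{equation}
We bound the left side from below, one interval at a time. On $[t_i,t_{i+1})$, each
$v_\alpha'$ is a constant vector times $e^{-t/\alpha}$. Since $h_i\le2$, the function
$\|Dv\|^2$ varies there by a factor of at most $e^{4/L}$. The function $c_A$ has mean
$\gamma_i(1-\lambda_i/2)$ on this interval and differs from its mean by at most $\gamma_i$.
Therefore
\[
\int_{t_i}^{t_{i+1}}c_A\|Dv\|^2\ge\gamma_i\Big(1-\frac{\lambda_i}2-\frac CL\Big)
\int_{t_i}^{t_{i+1}}\|Dv\|^2.
\]
On the same interval, $c_A-c_B=\gamma_i$, and Young's inequality with
$\gamma_i/(4\kappa)\le1/2$ gives
\[
\gamma_i\ip{Db,Dv}\le\frac\kappa{1+\delta/2}\|Db\|^2
+\gamma_i\Big(\frac{\gamma_i}{4\kappa}+\frac\delta4\Big)\|Dv\|^2.
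\]
Outside $[0,t_n)$ we have $c_A=c_B$. On $[-1,0)$ and $[t_n,t_n+1)$ we have
$\|v_\alpha'\|=\|v-v_\alpha\|/L\le C(\epsilon+Y)/L$, so the integral of $\|Dv\|^2$ over these
two intervals is $O(Z)$. By \eqref{eq:margin}, the left side of \eqref{eq:upper} is thus at
least $(\delta/4-C/L)\cE-CZ$. Hence there is an absolute constant $C_1$ such that
\begin{equation}\label{eq:energy}
\cE\le CZ/\delta^2\qquad\text{whenever }V+L^{-1}\le\delta/C_1.
\end{equation}

\emph{Step 5: the bound on $Y$.} By \eqref{eq:filter} and \eqref{eq:err},
$L\|\tilde u'\|_\infty\le C(Y+\epsilon)$. Moreover,
\[
L\|\tilde b'\|_\infty^2\le2\|\tilde b'\|_2\|L\tilde b''\|_2\le\|Db\|_2^2\le2\cE,
\]
and $\tilde a'=\tilde u'-\tilde b'$. Add the two instances of \eqref{eq:half}, use
\eqref{eq:sup} and \eqref{eq:err}, and take the supremum over $t$. This gives
\[
Y^2\le C(\cE+Z)+CY\sqrt{\cE+Z}.
\]
Under the condition in \eqref{eq:energy}, we conclude that $Y^2\le C_2Z/\delta^2$ for an
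absolute constant $C_2$. Choose $L\ge6$ and $V_*\in(0,1]$, depending only on $\delta$, so that
\[
V_*+L^{-1}\le\delta/C_1,\qquad C_2(V_*+L^{-2})\le\delta^2/2.
\]
If $V\le V_*$, then $Y^2\le2C_2(\epsilon^2+\epsilon Y)/\delta^2$, and so
$Y\le C\epsilon/\delta^2$.

Finally, $h_k=1/2$, so $v_L(t_{k+1})=e^{-1/(2L)}v_L(t_k)+(1-e^{-1/(2L)})v^k$. Thus
\[
\hat r_k=\|v^k\|_{U_k}\le CLY\le CL\delta^{-2}(\hat r_0+\hat r_n).
\]
Let $n\to\infty$.
\end{proof}

\begin{proposition}[Residual bound for FBS]\label{prop:fbs}
In FBS, there is $C_\delta\ge1$, depending only on $\delta$, such that for all $j\le k$,
\[
r_k\le C_\delta^{\,1+V_{j,k}}\,\frac{\Gamma_{j,k}}{\gamma_k}\,r_j.
\]
\end{proposition}
\begin{proof}
Let $\Gamma=\Gamma_{j,k}$ and $\hat r_i=r(z^i;\Gamma,U_i)$. For $j\le i\le k$,
Lemma~\ref{lem:comp} gives $\hat r_i\le3r_i$ and $\gamma_ir_i\le3\Gamma\hat r_i$. Hence
$\|z^{i+1}-z^i\|_{U_i}\le6\Gamma\hat r_i$, and the same lemma gives
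$\hat r_{i+1}\le33e^{\nu_i/2}\hat r_i$.

Let $j_0=j$. As long as possible, let $j_{l+1}\le k$ be the first index with
$V_{j_l,j_{l+1}}>V_*$. This produces at most $V_{j,k}/V_*$ new indices. Apply
Lemma~\ref{lem:small} from each $j_l$ to $j_{l+1}-1$ and from the last $j_l$ to $k$, and apply
the one-step bound to the remaining steps. The result is
\[
\hat r_k\le K_*(33K_*)^{V_{j,k}/V_*}e^{V_{j,k}/2}\,\hat r_j.
\]
Now use $r_k\le3(\Gamma/\gamma_k)\hat r_k$ and $\hat r_j\le3r_j$.
\end{proof}

\section{Nonergodic convergence}
We now prove the main theorem, and then examine which of its features are necessary. Let
$T_{j,k}=\sum_{i=j}^k\tau_i$.

\begin{theorem}[Nonergodic convergence under variable parameters]\label{thm:main}
Suppose that Assumptions~\ref{as:metric} and~\ref{as:par} hold and that $z^*$ solves
Problem~\ref{prob}. Define
\[
K_{j,k}=\begin{cases}
(2+\sqrt2)\,(1+2\Lambda_{j,k}/\gamma_k)\,e^{2V_{j,k}}&\text{in PPA},\\[2pt]
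C_\delta^{\,1+V_{j,k}}\,\Gamma_{j,k}/\gamma_k&\text{in FBS}.
\end{cases}
\]
Then the following hold, where the statements about $\cG$ refer to the primal-dual case.
\begin{enumerate}
\item \textbf{Arbitrary parameters:} For all $j\le k$ with $T_{j,k}>0$ and all $x\in H$,
\[
r_k\le\frac{K_{j,k}R}{\sqrt{T_{j,k}}}\qquad\text{and}\qquad
\cG(x^k;x)\le K_{j,k}\,\frac{R\,(R+\|z^*-x\|_{U_k})}{\sqrt{T_{j,k}}}.
\]
\item \textbf{Little-$o$ rate:} Suppose that $\sup_k\gamma_k<\infty$, $\inf_k\tau_k>0$, and
\begin{equation}\label{eq:dyadic}
\sup_kV_{\lfloor k/2\rfloor,k}<\infty.
\end{equation}
Then $r_k=o(1/\sqrt{k+1})$, and there is a sequence $\epsilon_k=o(1/\sqrt{k+1})$ such that
$\cG(x^k;x)\le\epsilon_k(1+\|x\|)$ for all $k\ge0$ and $x\in H$.
\item \textbf{Finite dimensions:} Condition~\eqref{eq:dyadic} holds automatically if $H$, or
the span of the $U_k$, is finite dimensional.
\end{enumerate}
\end{theorem}
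\begin{proof}
For $j\le i\le k$ we have $K_{i,k}\le K_{j,k}$. Propositions~\ref{prop:ppa} and~\ref{prop:fbs}
therefore give $r_k\le K_{j,k}r_i$, and so
\begin{equation}\label{eq:tail}
T_{j,k}\,r_k^2\le K_{j,k}^2\sum_{i=j}^k\tau_ir_i^2.
\end{equation}

Part 1: Combine \eqref{eq:tail} with Proposition~\ref{prop:fund}.

Part 2: Take $j=\lfloor k/2\rfloor$. Since $\gamma_k^2\ge\tau_k$, the stepsizes are bounded
away from zero, so $K_{j,k}$ is bounded. Also $T_{j,k}\ge\frac12(k+1)\inf_i\tau_i$. The sum in
\eqref{eq:tail} tends to zero because the series converges. Hence $r_k=o(1/\sqrt{k+1})$, and
the gap bound follows from Proposition~\ref{prop:fund}.

Part 3: This is Proposition~\ref{prop:var}.
\end{proof}

When $\gamma_k$ and $U_k$ are constant, Part 1 with $j=0$ gives the PPA and FBS bounds of
\cite[Theorem 4.2]{Dav}, with a larger constant. When they vary, $K_{j,k}$ sees the stepsizes
only through their size relative to the last one.

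\begin{remark}[Dependence on the stepsizes]\label{rem:sharp}
The quantity $T_{0,k}^{-1/2}$ is unavoidable for every PPA schedule. Fix $k$ and set
$\lambda_k=1$, which does not affect $x^k$. As in \cite{GY}, let $f=g=0$ and $U_i=I$, let $S$
be $\omega$ times the rotation of $\R^2$ by a right angle, and let $\|z^0\|=1$. Then
$r_i^2=\omega^2\|z^i\|^2/(1+\gamma_i^2\omega^2)$ and
$\|z^{i+1}\|^2=\|z^i\|^2-\tau_ir_i^2$. For $\omega^2=1/(2T_{0,k})$, this gives
$\|z^k\|^2\ge1/2$ and $\sup_{\|x\|\le1}\cG(x^k;x)=r_k\ge(6T_{0,k})^{-1/2}$.

The factor $\Lambda_{j,k}/\gamma_k$ in Proposition~\ref{prop:ppa} is also needed. On $\R$, take
$f(x)=x$ for $x\ge0$ and $f(x)=\infty$ otherwise, with $S=0$, $U_i=1$, $z^0=\gamma_0$, and
$\lambda_0>1$. Then $x^0=x^1=0$, $r_0=1$, and $r_1=\Lambda_{0,1}/\gamma_1$.
\end{remark}

\begin{remark}[Peaceman-Rachford splitting]
The third part of \cite[Theorem 4.2]{Dav} concerns relaxed Peaceman-Rachford splitting. When
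$f$ is Lipschitz, it bounds the gap at the point $x_g^k$ produced by $g$. This statement does
not extend to variable stepsizes. With $S=0$, $U=I$, and $\lambda_k=1$, the iteration is
\[
x_g^k=\operatorname{prox}_{\gamma_kg}(z^k),\qquad
z^{k+1}=z^k-x_g^k+\operatorname{prox}_{\gamma_kf}(2x_g^k-z^k).
\]
Take $f(x)=2|x|$, $g(x)=x$, $z^0=2$, and stepsizes $1,2,1,2,\dots$. Then $x_g^k=(-1)^k$, so
$\cG(x_g^k;0)\ge1$ for all $k$.
\end{remark}

\subsection{Lower bounds under variable metrics}
Consider the bilinear problem with $f=g=0$ and $S(p,y)=(M^*y,-Mp)$. Here $z^*=0$ is a solution
and $\sup_{\|x\|\le1}\cG(x^k;x)=\|Sx^k\|$. Run PPA with $\gamma_k=\lambda_k=1$ and
\begin{equation}\label{eq:cp}
U_k=\begin{pmatrix}I&-M^*\\-M&\Sigma_k^{-1}\end{pmatrix},\qquad\text{that is,}\qquad
\begin{aligned}p^{k+1}&=p^k-M^*y^k,\\y^{k+1}&=y^k+\Sigma_kM(2p^{k+1}-p^k).\end{aligned}
\end{equation}
For diagonal $\Sigma_k$, this is the Chambolle-Pock method with diagonal preconditioning
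\cite{PC}. Given $q\in(1,2]$, call such a run \emph{$q$-admissible} if the $\Sigma_k$ are
diagonal and nondecreasing with entries in $\{1,q^2\}$, and $q^{-3}I\preceq U_k\preceq qI$ for
all $k$. Assumption~\ref{as:metric} then holds with $\eta_k=0$, so the averaged iterates have
gap $O(1/(k+1))$ by \cite[Theorem 3.2]{Dav}.

\begin{theorem}[Necessity of a condition on the metrics]\label{thm:lower}
For every $q\in(1,2]$ there is $c_q>0$ such that the following hold.
\begin{enumerate}
\item For every $m\ge1$, there are a $q$-admissible run in dimension $2m+2$ and an integer
$N\ge q^{3m/2}$ such that $\|z^0\|=1$, $V_{0,\infty}\le4m\log q$, and
$\sup_{\|x\|\le1}\cG(x^{N-1};x)\ge c_q$.
\item For every positive sequence $\epsilon_k\to0$, there is a $q$-admissible run in
$\ell^2\times\ell^2$ such that
\[
\limsup_{k\to\infty}\ \epsilon_k^{-1}\sup_{\|x\|\le1}\cG(x^k;x)=\infty.
\]
\end{enumerate}
\end{theorem}

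By Part 1, the constant in an $O(1/\sqrt{k+1})$ bound must be at least $c_qq^{3m/4}$. This is
exponential both in the dimension and in the permitted variation of the metrics. The
construction is a chain of weakly coupled oscillators. Each change of metric tunes the occupied
oscillator to its faster neighbor, and the classical beating of resonant oscillators then
transfers the iterate to that neighbor with almost no loss of norm.

\begin{proof}
Part 1: All implied constants depend only on $q$. Let $\omega_0\in(0,1/2]$ be small, and put
$\omega_i=\omega_0q^{-i}$. On $\R^{m+1}$, with basis $e_0,\dots,e_m$, define
\[
(Mp)_i=\omega_ip_i+\omega_i^{3/2}p_{i-1}.
\]
Here and below, terms with an index outside $\{0,\dots,m\}$ are omitted. The run starts at
$z^0=(e_m,0)$ and consists of stages $j=m,m-1,\dots,1$, after which the metric stays fixed.
Stage $j$ has $n_j$ iterations. It uses the diagonal matrix $\Sigma$ whose $i$th entry is $q^2$
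for $i\ge j$ and $1$ for $i<j$. Since $\|M\|\le2\omega_0$, the run is $q$-admissible when
$\omega_0$ is small. There are fewer than $m$ changes of metric, each of size at most
$4\log q$. The iteration matrix $(U_k+S)^{-1}U_k$ is nonexpansive in $\|\cdot\|_{U_k}$, and the
$U_k$ decrease. Hence
\begin{equation}\label{eq:stable}
\text{every product of consecutive iteration matrices has norm at most }q^2.
\end{equation}

Fix a stage $j$, with metric $U$. Let $\omega=\omega_{j-1}$, $\epsilon=\sqrt{\omega_j}$, and
$G=M^*\Sigma M$. The matrix $G$ is tridiagonal. Up to $O(\omega^3)$, its diagonal entries at
$j-2,j-1,j,j+1$ are $q^2\omega^2,\omega^2,\omega^2,q^{-2}\omega^2$. The off-diagonal entries in
these four columns are $O(\omega^{5/2})$, and $G_{j,j-1}=\omega^2\epsilon$. Put
\[
\Omega_\pm=\omega\Big(1\pm\frac\epsilon2\Big),\qquad
\phi_\pm=e_j\pm e_{j-1}+\frac{G_{j+1,j}}{(1-q^{-2})\omega^2}\,e_{j+1}
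\pm\frac{G_{j-2,j-1}}{(1-q^2)\omega^2}\,e_{j-2}.
\]
The last two coefficients are $O(\sqrt\omega)$. They cancel the terms of order $\omega^{5/2}$
in rows $j+1$ and $j-2$ of $(G-\omega^2I)\phi_\pm$. Rows $j$ and $j-1$ of this vector agree
with those of $\pm\omega^2\epsilon\phi_\pm$ up to $O(\omega^3)$. Rows $j+2$ and $j-3$ are
$O(\omega^3)$, and the remaining rows vanish. Therefore
\begin{equation}\label{eq:quasi}
G\phi_\pm=\Omega_\pm^2\phi_\pm+O(\omega^3).
\end{equation}

Define $w(t)=(p(t),y(t))$ by
\[
p(t)=\frac12\sum_\pm\cos(\Omega_\pm t)\,\phi_\pm,\qquad
y(t)=\frac12\sum_\pm\frac{\sin(\Omega_\pm t)}{\Omega_\pm}\,\Sigma M\phi_\pm.
\]
Then $\Sigma^{-1}y'-Mp=0$, and $p'+M^*y=O(\omega^2)$ by \eqref{eq:quasi}. The vectors $p(t)$
and $y(t)$ are supported on indices within distance $2$ of $j$. On such vectors, $M$ and $M^*$
have norm $O(\omega)$. So $w''$, $Mp'$, and $M^*y'$ are all $O(\omega^2)$, and uniformly in
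$t$,
\begin{equation}\label{eq:defect}
(U+S)w(t+1)-Uw(t)=O(\omega^2).
\end{equation}

Let $l=\lfloor1/\epsilon\rfloor$ and $n_j=\lceil(l+\frac12)\pi/\omega\rceil=O(\omega^{-3/2})$.
Then $\Omega_+n_j=(l+1)\pi+O(\sqrt\omega)$ and $\Omega_-n_j=l\pi+O(\sqrt\omega)$. Thus
\[
w(0)=(e_j,0)+O(\sqrt\omega),\qquad w(n_j)=(-1)^{l+1}(e_{j-1},0)+O(\sqrt\omega).
\]
By \eqref{eq:stable}, the errors \eqref{eq:defect} accumulate to
$O(n_j\omega^2)=O(\sqrt\omega)$ over the stage. So stage $j$ maps $(e_j,0)$ to
$\pm(e_{j-1},0)+O(\sqrt{\omega_{j-1}})$.

Let $N=\sum_jn_j$. Using \eqref{eq:stable} again and summing a geometric series, we find that
\[
x^{N-1}=z^N=\pm(e_0,0)+O(\sqrt{\omega_0}),
\]
uniformly in $m$. Fix $\omega_0$, depending only on $q$, so that this error is at most $1/2$.
Since $(Mp)_0=\omega_0p_0$, we get $\|Sx^{N-1}\|\ge c_q:=\omega_0/2$. Finally,
$N\ge n_m\ge(\pi/(2q))\,\omega_m^{-3/2}\ge q^{3m/2}$.

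Part 2: For $l\ge1$, choose runs from Part 1 with increasing lengths $N_l$ such that
$\epsilon_{N_l-1}\le4^{-l}$. Take their direct sum, with the $l$th initial point scaled by
$2^{-l}$. The resulting map $M$ is bounded, the run is $q$-admissible, and
$\|Sx^{N_l-1}\|\ge2^{-l}c_q$.
\end{proof}

\section{Applications}\label{sec:app}
We return to \eqref{eq:model}, with $\nabla g_0$ being $(1/\beta)$-Lipschitz. Its optimality
system is Problem~\ref{prob} with
\[
f(p,y)=f_0(p)+h^*(y),\qquad g(p,y)=g_0(p),\qquad S(p,y)=(M^*y,-Mp).
\]
Let $z^*=(p^*,y^*)$, and let $\Psi$ be the objective in \eqref{eq:model}. As in
\cite[Proposition 5.3]{Dav}, the identity $h=h^{**}$ and the Fenchel-Young inequality give
\[
\Psi(p)-\Psi(p^*)\le\sup_{y'\in\operatorname{dom}h^*}\cG\big((p,y);(p^*,y')\big).
\]
If $h$ is Lipschitz, then $\operatorname{dom}h^*$ is bounded. In that case,
Theorem~\ref{thm:main} also bounds the objective error at the primal component of $x^k$.

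\subsection{Two algorithm classes}
For $U_k=I$, iteration \eqref{eq:alg} is the relaxed proximal method of multipliers with
penalty parameter $\gamma_k$, in which $g_0$ is linearized. Theorem~\ref{thm:main} gives the
rate $o(1/\sqrt{k+1})$ for any rule, adaptive or not, that satisfies Assumption~\ref{as:par}
and keeps $\gamma_k$ bounded and $\tau_k$ away from zero.

For $\gamma_k=1$ and
$U_k=\left(\begin{smallmatrix}P_k&-M^*\\-M&Q_k\end{smallmatrix}\right)$, iteration
\eqref{eq:alg} is the relaxed and preconditioned form of the methods in \cite{CP,Con,Vu}. Here
a change of the primal or dual stepsize is a change of metric, so it is subject to
Assumption~\ref{as:metric}. If $\inf_k\tau_k>0$, the rate $o(1/\sqrt{k+1})$ holds in finite
dimensions, and it holds in every Hilbert space when $P_k$ and $Q_k$ are multiples of the
identity. By Theorem~\ref{thm:lower}, it can fail for diagonal preconditioners on $\ell^2$.

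\subsection{New and old convergence rates}
Table~\ref{tab} compares the regimes in which a last-iterate rate is available.

\begin{table}[ht]
\centering\small
\begin{tabular}{llllll}
\toprule
Reference&Algorithm&$\gamma_k$&$\lambda_k$&$U_k$&Rate\\
\midrule
\cite{BL}&PPA&variable&$1$&fixed&$O(1/\sqrt{k+1})$\\
\cite{Dav,DY}&PPA, FBS&fixed&variable&fixed&$o(1/\sqrt{k+1})$\\
Theorem~\ref{thm:main}&PPA, FBS&variable&variable&variable, $\dim H<\infty$&$o(1/\sqrt{k+1})$\\
Theorem~\ref{thm:main}&PPA, FBS&variable&variable&variable, with \eqref{eq:dyadic}&$o(1/\sqrt{k+1})$\\
Theorem~\ref{thm:lower}&PPA&$1$&$1$&decreasing&arbitrarily slow\\
\bottomrule
\end{tabular}
\caption{Last-iterate rates under Assumptions~\ref{as:metric} and~\ref{as:par}, with
$\sup_k\gamma_k<\infty$ and $\inf_k\tau_k>0$.}
\label{tab}
\end{table}

\section{Conclusion}
The nonergodic rates of relaxed PPA and FBS do not require a fixed stepsize or a fixed metric.
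Changes of stepsize have no cumulative cost. Changes of metric have a cost that is exponential
in their total variation, and this cost is attained, up to the base of the exponential, on
bilinear problems. We did not optimize the constants, and we did not treat
forward-backward-forward splitting.

\end{document}
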